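# On the Worst-Case Optimality of the Modified Barrier Multiplier Update for Linear Programs with Many Constraints

Claude

*Autonomous unpublished manuscript*

*We ask whether a different multiplier update can speed up the Modified Barrier Function Method. Consider programs with $m$ linear constraints, a nonempty bounded optimal set, and an optimal multiplier of $\ell_1$-norm at most one. It is known that $N$ steps with a fixed penalty parameter $k$ leave a dual error of at most $(\log m)/(kN)$. We prove that this is optimal up to an absolute constant, already for Linear Programs, if $N\ge\log m$ and $m\ge(20N)^4$. The lower bound holds for every deterministic update rule that learns about the constraint matrix only through the exact minimizations. For $m\ge(20N)^4$ we also find the optimal order for every nondecreasing sequence of penalty parameters. In the same model, the exponential multiplier method can be accelerated to $4(\log m)/(kN^2)$ on Convex Quadratic Programs. For general convex objectives, with $N\ge\log m$ and $m\ge(20N)^5$, neither method can be accelerated, even by a randomized rule.*

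## 1. Foundations

We study the program

$$
\text{(P)}\qquad \min\; q(x)\quad\text{subject to}\quad s(x):=Ax-b\ge 0,
$$

where $A$ is an $m\times n$ matrix, $m\ge3$, and $q:\mathbb R^n\to\mathbb R$ is convex. Our main interest is in $q(x)=\frac12x^TQx+c^Tx$ with $Q$ symmetric and positive semidefinite, and especially in $Q=0$. Write $q^*$ for the optimal value, $e$ for the vector of ones, and

$$
d(\lambda):=\inf_x\,[\,q(x)-\lambda^Ts(x)\,],\qquad \lambda\ge0,
$$

for the dual functional. All programs are required to satisfy two conditions.

**Assumption A:** (P) has optimal solutions, and they form a bounded set.

**Assumption B:** There is a multiplier $\lambda^*\ge0$ with $d(\lambda^*)=q^*$ and $e^T\lambda^*\le1$.

Assumption B only fixes the scale. If $e^T\lambda^*\le\Lambda$, one divides $q$ by $\Lambda$.

For weights $w>0$ and a penalty parameter $k>0$, the *Modified Barrier Function* of Polyak [11] and the *exponential penalty function* (see [13]) are

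$$
\mathcal F(x,w,k)=q(x)-\frac1k\sum_{j}w_j\log\bigl(1+ks_j(x)\bigr),\qquad
\mathcal E(x,w,k)=q(x)+\frac1k\sum_{j}w_j\exp\bigl(-ks_j(x)\bigr).
$$

We put $\mathcal F=+\infty$ where a logarithm is undefined. By Assumption A, neither function has a direction of recession in $x$, so both attain their minimum. The minimizer is unique by strict convexity if $q$ is quadratic or $A=I$.

Let $k_1,\dots,k_N>0$ be given, and put $\sigma_N:=k_1+\dots+k_N$. In step $\nu$ a weight vector $w^\nu>0$ is chosen and a minimizer $x^\nu$ of $\mathcal F(\cdot,w^\nu,k_\nu)$, or of $\mathcal E(\cdot,w^\nu,k_\nu)$, is computed. It yields the multiplier

$$
\lambda_j^\nu:=\frac{w_j^\nu}{1+k_\nu s_j(x^\nu)}\qquad\text{or}\qquad \lambda_j^\nu:=w_j^\nu\exp\bigl(-k_\nu s_j(x^\nu)\bigr),
$$

respectively. In both cases $A^T\lambda^\nu\in\partial q(x^\nu)$. Hence $x^\nu$ attains the infimum defining $d(\lambda^\nu)$, and

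$$
d(\lambda)\le d(\lambda^\nu)+(\lambda^\nu-\lambda)^Ts(x^\nu)\qquad\text{for all }\lambda\ge0. \tag{1}
$$

The *classical update* is $w^\nu:=\lambda^{\nu-1}$, started from $\lambda^0:=e/m$. With $\mathcal F$ it gives the *Modified Barrier Function Method (MBFM)*.

We compare it with arbitrary *rules*. A rule knows $m$, $N$ and the $k_\nu$. In step $\nu$ it submits any $w^\nu>0$ and receives the *answer* $(x^\nu,s(x^\nu),q(x^\nu))$. It may also replace $k_\nu$ by a smaller positive number. Its choices may depend on all earlier answers, with no limit on memory or computation. After $N$ steps it returns a vector $\hat\lambda\ge0$, and its *error* is $q^*-d(\hat\lambda)$. Momentum, restarts, extrapolation, secant updates and cutting plane models built from the answers are all allowed. Reading $A$ directly is not allowed, since a rule with all the data could solve (P) without any minimization.

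Polyak [11] analyzed the MBFM under regularity assumptions. Krumke [9] removed them for the dual sequence of Convex Quadratic Programs. For each Linear Program he obtained linear convergence of the dual values with a fixed parameter, and superlinear convergence if $k_\nu\to\infty$. These are asymptotic statements whose constants depend on the program. The known uniform estimate is of order $1/\sigma_N$ (see [8, 12], and [3] for $\mathcal E$).

For the quadratic Augmented Lagrangian, Güler's extrapolation [7] improves the order $1/N$ to $1/N^2$ without increasing $k$. Its Bregman analogue [15] relies on a scaling inequality for the distance function. Lower bounds of order $1/N$ are known for methods that evaluate gradients of relatively smooth functions, for a specially constructed kernel [6] and for the entropy [1]. They do not cover exact minimizations with freely chosen weights, and they do not concern Linear Programs.

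Our main result, Theorem 1, shows that for $m\ge(20N)^4$, $N\ge\log m$ and fixed $k$, no deterministic rule improves on the worst case of the MBFM over Linear Programs by more than a constant factor. Theorem 2 shows that $\mathcal E$ behaves differently on Linear and Convex Quadratic Programs. Theorem 3 treats randomized rules for general convex objectives.

## 2. Speed of the Classical Update

We include the short proof of the known upper bound, since Section 4 uses the same estimate. Let

$$
\mathcal D(\lambda,w):=\sum_j\bigl(\lambda_j\log(\lambda_j/w_j)-\lambda_j+w_j\bigr)\ge0 .
$$

The convex function $\mathcal D(\cdot,e/m)$ equals $1$ at the origin and $\log m$ at each unit vector. Assumption B therefore gives

$$
\mathcal D(\lambda^*,\lambda^0)\le\log m. \tag{2}
$$

**Lemma 1.** *Let $w,\lambda>0$ and $\log(w_j/\lambda_j)\le t_j\le w_j/\lambda_j-1$ for all $j$. Then*

$$
(\lambda-w)^Tt\le0\qquad\text{and}\qquad(\lambda-\lambda^*)^Tt\le\mathcal D(\lambda^*,w)-\mathcal D(\lambda^*,\lambda).
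$$

*Proof.* The number $t_j$ has the sign of $w_j-\lambda_j$, which gives the first inequality. The right side of the second equals $\sum_j[\lambda_j(w_j/\lambda_j-1)-\lambda_j^*\log(w_j/\lambda_j)]$. ∎

**Proposition 1.** *For both $\mathcal F$ and $\mathcal E$, the classical update satisfies $q^*-d(\lambda^N)\le(\log m)/\sigma_N$. For $\mathcal F$, the choice $w^N=e/m$ gives $q^*-d(\lambda^N)\le2/k_N$.*

*Proof.* Apply Lemma 1 to $w=\lambda^{\nu-1}$, $\lambda=\lambda^\nu$ and $t=k_\nu s(x^\nu)$. Together with (1), it shows that $d(\lambda^\nu)$ is nondecreasing and that

$$
k_\nu\bigl(q^*-d(\lambda^\nu)\bigr)\le\mathcal D(\lambda^*,\lambda^{\nu-1})-\mathcal D(\lambda^*,\lambda^\nu).
$$

Sum over $\nu$ and use (2). For the second claim, (1) and $k_Ns_j(x^N)>-1$ give

$$
k_N\bigl(q^*-d(\lambda^N)\bigr)\le e^T(w^N-\lambda^N)+e^T\lambda^*\le2.\qquad∎
$$

## 3. A Lower Bound for Linear Programs

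Fix a deterministic rule for $\mathcal F$. It may know $n$, $b$, $c$ and $Q=0$ in advance. We build $A$ while the rule is running, one column per step, in the manner of the resisting oracles of [10]. Alongside these columns we keep an almost nonnegative slack vector $p$. It is never revealed, but it can be made attainable without changing any answer.

The construction repeatedly uses the following form of the vertex argument of Beck and Fiala [2]. Put $R:=N+1$.

**Lemma 2.** *Let $S$ be a finite set, let $a,a'>0$, and let at most $N$ vectors in $\mathbb R^S$ be given. Some $g\in[-a,a']^S$ is orthogonal to all of them and has at least $\frac{a}{a+a'}|S|-R$ entries equal to $a'$ and at least $\frac{a'}{a+a'}|S|-R$ entries equal to $-a$.*

*Proof.* The points of the box orthogonal to $e$ and to the given vectors form a polytope containing $0$. At a vertex $g$, at most $R$ entries lie strictly between the bounds. Since $\sum_j(g_j+a)=a|S|$, at least $a|S|/(a+a')$ entries differ from $-a$. All but at most $R$ of them equal $a'$. The other count is symmetric. ∎

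**The programs.** Let $r\ge1$ be an integer with $m\ge40N^3\,200^r$. Split $\{1,\dots,N\}$ into successive nonempty intervals $I_1,\dots,I_B$ of at most $r$ steps each. Define

$$
K:=\sum_{i=1}^B\max_{\nu\in I_i}k_\nu,\qquad
\rho_i:=\max_{\nu\in I_i}k_\nu+\frac KB,\qquad
\gamma_i:=\frac1{30\rho_i},\qquad \eta:=\frac1{240K}.
$$

Since $\rho_i\ge K/B$ and $\sum_i\rho_i=2K$, we have

$$
\gamma_i\le8N\eta,\qquad \sum_{i=1}^B\frac{2\eta}{\gamma_i}=\frac12. \tag{3}
$$

Number the constraints by $\{0\}\cup J$, where $|J|=m-1$. Vectors $v^0,\dots,v^\nu\in\mathbb R^J$ define a Linear Program in the variables $x_0,\dots,x_\nu$:

$$
(\mathrm{LP}_\nu)\qquad\min\;x_0\quad\text{subject to}\quad 2x_0\ge0,\qquad x_0e+v^0+\sum_{l=1}^{\nu}x_l(v^l-v^0)\ge0 .
$$

Inner products with vectors of $\mathbb R^J$ are taken over $J$.

Reserve the following disjoint parts of $J$:

- one index $j_0$;
- sets $H_1,\dots,H_{N+1}$ with $4R$ elements each;
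- sets $P_1,\dots,P_B$ with $18NR\,200^r$ elements each.

This takes at most $1+16N^2+36N^3\,200^r\le m-1$ indices.

Put $\delta_\nu:=1/\rho_i$ for $\nu\in I_i$, and $\delta_{N+1}:=1$. Let $v^0$ equal $-4\eta$ at $j_0$, $\delta_\nu$ on $H_\nu$, and $0$ elsewhere. This fixes $b$ and $c$ independently of the rule. Initially $p$ agrees with $v^0$, except that $p_{j_0}=0$.

At any moment, call a subset of $J$ *uniform* if each $v^l$ constructed so far is constant on it. Call a vector *invisible* if it is supported on a uniform set and is orthogonal to all weights submitted so far. The answer in step $\mu$ will be computed from $(\mathrm{LP}_\mu)$. Its slacks are thus constant on a uniform set, so $\lambda^\mu$ is a multiple of $w^\mu$ there. Consequently,

$$
\text{an invisible vector is orthogonal to every }\lambda^\mu\text{ computed so far.} \tag{4}
$$

**Step $\nu$.** Let $\nu\in I_i$ and $\gamma:=\gamma_i$. Suppose the rule has submitted $w^\nu$ and a parameter $k\le k_\nu$. The vectors in (a)–(c) exist by Lemma 2.

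(a) If $\nu$ is the first step of $I_i$, choose an invisible $g$ on $P_i$ with values in $[-\eta,\gamma]$ and at least $R\,200^r$ entries equal to $\gamma$. This is possible because $\eta/(\eta+\gamma)\ge1/(9N)$ by (3). Add $g$ to $p$, and let $G$ consist of exactly $R\,200^r$ indices with $g_j=\gamma$.

(b) Choose an invisible $h^\nu$ on $H_\nu$ with values in $[-\delta_\nu,\delta_\nu]$ that attains both bounds. Add it to $p$.

(c) At this point $G$ is uniform, $p=\gamma$ on $G$, and $|G|=200t$ for an integer $t\ge R$. Let $G^-$ consist of $4t$ indices of $G$ with the smallest weights $w_j^\nu$, and put $G^+:=G\setminus G^-$. Choose invisible vectors

- $z$ on $G^-$, with values in $[-2\gamma,2\gamma]$ and at least $t$ entries equal to $-2\gamma$;
- $\xi$ on $G^+$, with values in $[-\gamma/2,\gamma/2]$ and at least $194t$ entries of modulus $\gamma/2$.

Define $v^\nu:=p+z+\xi$.

(d) Answer with the minimizer $x^\nu$ of $\mathcal F(\cdot,w^\nu,k)$ for $(\mathrm{LP}_\nu)$, padded with zeros to length $N+2$. Let $\lambda^\nu$ be its multiplier, and put

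$$
\theta:=\sum_j\lambda_j^\nu z_j^2\Big/\sum_j\lambda_j^\nu\xi_j^2 .
$$

(e) Add $(1+\theta)\xi$ to $p$. Replace $G$ by a set of $t$ indices with $z_j=-2\gamma$. On the new set $v^\nu=-\gamma$ and $p=\gamma$, and the set is again uniform.

(f) If $\nu$ is the last step of $I_i$, choose a nonzero invisible vector on $G$. One exists because $|G|\ge R>N$. Scale it so that an entry of largest modulus equals $-\gamma$, call the index of that entry $j_i$, and add the vector to $p$.

The balance between the narrow vector $z$ and the wide vector $\xi$ was suggested by the energy estimates for electrical flows in [4]. The next lemma shows that this balance survives the nonlinear minimization, whatever the weights are. Here the pole of the logarithm is essential.

**Lemma 3.** *The program $(\mathrm{LP}_\nu)$ satisfies Assumption A, so that* (d) *is well defined. Moreover, $0\le\theta\le1$ and $(\lambda^\nu)^T(z-\theta\xi)=0$.*

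*Proof.* The program is feasible for large $x_0$. Let $y$ be a recession direction of its feasible set with $y_0\le0$. Constraint $0$ forces $y_0=0$. If $l$ were the last index with $y_l\ne0$, then $Ay$ would equal $y_lh^l$ on $H_l$ and would have a negative entry. Thus $y=0$, which gives Assumption A.

Write $x:=x^\nu$, $\lambda:=\lambda^\nu$, $u:=1+kx_0$ and $X_l:=x_l+\dots+x_\nu$. All numbers $1+ks_j(x)$ are positive. For $j=0$ this gives $u>1/2$. For $l\in I_i$ with $l\le\nu$ and for $j\in H_l$, it gives

$$
u+k\delta_l+kX_lh_j^l>0.
$$

Here $h^l$ attains both values $\pm\delta_l$, while $\delta_l=30\gamma$ and $k\delta_l\le1<2u$. Hence

$$
k\gamma|X_l|<u/10\qquad(l\in I_i,\ l\le\nu). \tag{5}
$$

Let $f$ be the first step of $I_i$, and consider the set $G$ of part (c). On it, $v^l=0$ for $l<f$, $v^l=-\gamma$ for $f\le l<\nu$, and $v_j^\nu=\gamma+z_j+\xi_j$. For $j\in G$ we obtain

$$
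1+ks_j(x)=u'+kX_\nu(z_j+\xi_j),\qquad u':=u+k\gamma(2X_\nu-X_f).
$$

By (5), $|u'-u|<3u/10$, and

$$
u/2<1+ks_j(x)<3u/2\qquad(j\in G).
$$

No weight on $G^-$ exceeds a weight on $G^+$. It follows that $\max_{G^-}\lambda_j\le3\min_{G^+}\lambda_j$, and so

$$
0\le\theta\le3\cdot\frac{4t\,(2\gamma)^2}{194t\,(\gamma/2)^2}=\frac{192}{194}<1 .
$$

Finally, $u'\lambda_j=w_j^\nu-kX_\nu\lambda_j(z_j+\xi_j)$ on $G$. The vectors $z$ and $\xi$ have disjoint supports and are orthogonal to $w^\nu$. Therefore

$$
u'\,\lambda^T(z-\theta\xi)=-kX_\nu\Bigl(\sum_j\lambda_jz_j^2-\theta\sum_j\lambda_j\xi_j^2\Bigr)=0 .
$$

Since $u'>0$, the last claim follows. ∎

**Lemma 4.** *After step $N$, the following statements hold for all $1\le\mu,l\le N$.*

1. *$(\lambda^\mu)^T(v^l-v^0)=0$ and $(\lambda^\mu)^T(p-v^0)=0$.*
2. *$p\ge-\eta e$.*
3. *$v^l_{j_0}=0$. For $i\ge1$, the entry $v^l_{j_i}$ is $-\gamma_i$ if $l\in I_i$, and $0$ otherwise.*

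*Proof.* We show by induction that statement 1 holds after step $\nu$ for all $\mu,l\le\nu$. Both $v^\nu$ and the new $p$ differ from the old $p$ by invisible vectors, so (4) settles the cases $\mu<\nu$. Stationarity in (d) gives $(\lambda^\nu)^T(v^l-v^0)=0$ for $l\le\nu$. After (e) we have $p=v^\nu-(z-\theta\xi)$, so Lemma 3 gives $(\lambda^\nu)^T(p-v^0)=0$. Part (f) preserves this by (4).

For statement 2, part (a) creates no entry below $-\eta$. Parts (b), (e) and (f) leave the entries they change nonnegative; in (e) we use $0\le\theta\le1$.

For statement 3, the entry $p_{j_0}$ is never changed. The entry $p_{j_i}$ is zero before $I_i$ and again after $I_i$. In the steps outside $I_i$, the vectors $z$ and $\xi$ vanish on $P_i$. During $I_i$, the index $j_i$ belongs to each of the nested sets chosen in (e). ∎

**Proposition 2.** *There are two Linear Programs with $m$ constraints, $N+2$ variables and the same $b$ and $c$, both satisfying Assumptions A and B, on which the rule receives the same answers. One has optimal value at most $\eta$, and the other has optimal value at least $2\eta$.*

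*Proof.* Choose an invisible $h^{N+1}$ on $H_{N+1}$ as in (b). Consider the two programs $(\mathrm{LP}_{N+1})$ obtained from

$$
v^{N+1}:=p+h^{N+1}\qquad\text{and}\qquad v^{N+1}:=v^0+h^{N+1}.
$$

Assumption A follows as in Lemma 3. Every dual feasible vector satisfies $2\lambda_0+\sum_{j\in J}\lambda_j=1$, which gives Assumption B.

By Lemma 4 and (4), in both programs each $\lambda^\nu$ is orthogonal to all columns $v^l-v^0$ with $1\le l\le N+1$. The derivative of $\mathcal F$ with respect to $x_0$ vanishes at $x^\nu$ by (d). Thus the whole gradient vanishes there, and $x^\nu$ is the unique minimizer for both programs.

In the first program $v^{N+1}\ge-\eta e$, so $(\eta,0,\dots,0,1)$ is feasible. For the second, let $\bar\lambda\in\mathbb R^J$ have the entry $1/2$ at $j_0$, the entries $2\eta/\gamma_i$ at $j_i$, and zeros elsewhere. By (3) and Lemma 4, $e^T\bar\lambda=1$ and $\bar\lambda^Tv^l=-2\eta$ for $0\le l\le N+1$. Every feasible $x$ therefore satisfies $0\le\bar\lambda^Ts(x)=x_0-2\eta$. ∎

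We can now state the main result.

**Theorem 1.** *Let $m\ge(20N)^4$ and $0<k_1\le\dots\le k_N$, and put*

$$
\varepsilon^*:=\min\Bigl\{\frac1{k_N},\ \frac{\log m}{\sigma_N}\Bigr\}.
$$

*Every deterministic rule for $\mathcal F$ has error at least $\varepsilon^*/5520$ on some Linear Program with $m$ constraints that satisfies Assumptions A and B. One of the two rules of Proposition 1 has error at most $2\varepsilon^*$ on all programs* (P) *that satisfy these assumptions.*

*In particular, if $\sigma_N\ge k_N\log m$, the classical update is worst-case optimal among deterministic rules up to an absolute constant, both for Linear and for Convex Quadratic Programs. For a fixed parameter $k$ and $N\ge\log m$, the optimal error is of exact order $(\log m)/(kN)$.*

*Proof.* The rule returns the same $\hat\lambda$ on both programs of Proposition 2. If $\hat\lambda$ is dual infeasible for one of them, its error there is infinite. Otherwise $d(\hat\lambda)=b^T\hat\lambda\le\eta$ for both. In either case the error on one of the programs is at least $\eta=1/(240K)$.

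Take $r:=\lceil(\log m)/(4\log200)\rceil\ge(\log m)/22$. This is admissible, because

$$
40N^3\,200^r=(20N)^3\,200^{r-1}\le m^{3/4}m^{1/4}=m.
$$

Let all intervals except possibly the first have length $r$. The largest parameter in $I_i$ is at most the mean of the parameters in $I_{i+1}$. Hence $K\le k_N+\sigma_N/r\le23/\varepsilon^*$, which proves the lower bound. The upper bounds are those of Proposition 1. ∎

Proposition 2 has two further consequences. First, the choice $r=1$ gives the lower bound $1/(240\sigma_N)$ for arbitrary positive parameters, monotone or not, whenever $m\ge(20N)^3$. So if deterministic rules with fixed $k$ guarantee an error of at most $C(m)/(kN^2)$ for all $N$, then $C(m)$ grows at least like $m^{1/3}$.

Second, the obstruction does not come from measuring the error on the dual side. Any estimate of $q^*$ is off by at least $\eta/2$ on one of the two programs. If a returned point $\hat x$ satisfies $q(\hat x)\le q^*+\varepsilon$ and $s(\hat x)\ge-\varepsilon e$ on both, then $2\eta-\varepsilon\le\hat x_0\le\eta+\varepsilon$, so that $\varepsilon\ge\eta/2$.

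## 4. Acceleration of the Exponential Method for Convex Quadratic Programs

Proposition 1 gives the same bound for $\mathcal F$ and $\mathcal E$. The two functions differ once the update is free. A shift of the constraints can be absorbed into the weights of $\mathcal E$, whereas no choice of weights moves the pole of $\mathcal F$. For quadratic $q$, this lets us carry out each step of the contracting proximal method of Doikov and Nesterov [5] on the dual by one minimization of $\mathcal E$.

Fix $k>0$ and put $T_0:=0$. Define $\alpha_\nu>0$ and $T_\nu$ by $T_\nu=T_{\nu-1}+\alpha_\nu$ and $\alpha_\nu^2=kT_\nu$. Use the averages

$$
\bar x^\nu:=\frac1{T_\nu}\sum_{\mu=1}^\nu\alpha_\mu x^\mu,\qquad
\bar\lambda^\nu:=\frac1{T_\nu}\sum_{\mu=1}^\nu\alpha_\mu\lambda^\mu
$$

and the weights

$$
w^1:=\lambda^0,\qquad w_j^\nu:=\lambda_j^{\nu-1}\exp\bigl(-(\alpha_\nu-k)\,s_j(\bar x^{\nu-1})\bigr)\quad(\nu\ge2). \tag{6}
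$$

**Theorem 2.** *For a Convex Quadratic Program satisfying Assumptions A and B, the rule* (6) *for $\mathcal E$ with fixed $k$ gives*

$$
q^*-d(\bar\lambda^N)\le\frac{4\log m}{kN^2}.
$$

*If $Q=0$, then two minimizations of $\mathcal E$ with this $k$ and suitable weights achieve any prescribed positive error.*

*Proof.* We have $\alpha_1=k$, and $\alpha_\nu s(\bar x^\nu)=(\alpha_\nu-k)s(\bar x^{\nu-1})+ks(x^\nu)$ for $\nu\ge2$. Thus

$$
\lambda_j^\nu=\lambda_j^{\nu-1}\exp\bigl(-\alpha_\nu s_j(\bar x^\nu)\bigr)\qquad(\nu\ge1).
$$

Averaging the equations $Qx^\mu+c=A^T\lambda^\mu$ gives $Q\bar x^\nu+c=A^T\bar\lambda^\nu$. So (1) also holds for the pair $(\bar x^\nu,\bar\lambda^\nu)$. Apply it to $\bar\lambda^{\nu-1}$ with factor $T_{\nu-1}$ and to $\lambda^*$ with factor $\alpha_\nu$, omitting the first term if $\nu=1$. With Lemma 1 we get

$$
\begin{aligned}
T_{\nu-1}d(\bar\lambda^{\nu-1})+\alpha_\nu q^*-T_\nu d(\bar\lambda^\nu)
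&\le\alpha_\nu(\lambda^\nu-\lambda^*)^Ts(\bar x^\nu)\\
&\le\mathcal D(\lambda^*,\lambda^{\nu-1})-\mathcal D(\lambda^*,\lambda^\nu).
\end{aligned}
$$

Summation and (2) give $T_N(q^*-d(\bar\lambda^N))\le\log m$. Moreover,

$$
\sqrt{T_\nu}-\sqrt{T_{\nu-1}}\ge\frac{\alpha_\nu}{2\sqrt{T_\nu}}=\frac{\sqrt k}2,
$$

so $T_N\ge kN^2/4$.

Now let $Q=0$. For any $T>0$, take $w^1:=\lambda^0$ and $w_j^2:=\lambda_j^0\exp(-Ts_j(x^1))$. Then $\lambda_j^2=\lambda_j^0\exp(-(T+k)s_j(\bar x))$, where $\bar x:=(Tx^1+kx^2)/(T+k)$. Since $A^T\lambda^2=c$, inequality (1) holds for the pair $(\bar x,\lambda^2)$. Lemma 1 and (2) give $q^*-d(\lambda^2)\le(\log m)/(T+k)$, and $T$ is arbitrary. ∎

## 5. Randomized Rules for General Convex Programs

For general convex objectives the advantage of $\mathcal E$ disappears, and the lower bound extends to randomized rules. We hide a chain of affine pieces at random, a standard device in oracle complexity [10, 14].

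**Theorem 3.** *Let $k_\nu=k$ for all $\nu$, $N\ge\log m$ and $m\ge(20N)^5$. For every randomized rule for $\mathcal F$ or for $\mathcal E$, there is a convex piecewise linear $q:\mathbb R^m\to\mathbb R$ with the following properties. The program $\min\{q(x):x\ge0\}$ satisfies Assumptions A and B, and the error of the rule on it is at least $(\log m)/(800kN)$ with probability at least $1/2$.*

*Proof.* Put

$$
r:=\Bigl\lfloor\frac{\log m}{5\log18}\Bigr\rfloor,\quad B:=\Bigl\lceil\frac{8N}r\Bigr\rceil+1,\quad M:=96B^2(N+1),\quad\gamma:=\frac1{2k},\quad\eta:=\frac\gamma{8B^2}.
$$

Then $1\le r\le N$ and $r\ge(\log m)/29$. Hence $B\le9N$ and $B\le10N/r\le290N/\log m$. Also $BM\,18^r\le(20N)^4m^{1/5}\le m$. For a vector $w$ and an index set $S$, write $w(S):=\sum_{j\in S}w_j$.

*The random program.* Fix disjoint index sets $P_1,\dots,P_B$ of size $M\,18^r$. Independently for each $i$, draw a uniformly random chain

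$$
P_i\supset G_0^i\supset G_1^i\supset\dots\supset G_r^i,\qquad|G_l^i|=18^{r-l}.
$$

Order the affine functions

$$
\phi_{il}(\lambda):=i\eta-\gamma\lambda(G_{l-1}^i)+2\gamma\lambda(G_l^i)\qquad(1\le i\le B,\ 1\le l\le r)
$$

lexicographically. Their coefficients of $\lambda$ lie in $\{0,\pm\gamma\}$. Let $d_t$ be the minimum of the first $t$ functions on the ball $\|\lambda\|_1\le1$, and $-\infty$ outside it. Put

$$
q_t(x):=\max_\lambda\,[\,d_t(\lambda)+\lambda^Tx\,],\qquad q:=q_{Br}.
$$

Then $q_t(x)\ge\|x\|_\infty-\gamma$. By conjugacy, the dual functional of $\min\{q_t(x):x\ge0\}$ is $d_t$ on $\lambda\ge0$. Thus Assumptions A and B hold. Placing mass $1/B$ on each singleton $G_r^i$ shows that $q^*\ge\gamma/B$.

*Truncated answers.* Let $x$ and $\lambda$ be the minimizer and multiplier for $q_t$, for weights $w$ and a parameter at most $k$. We have $x\in\partial(-d_t)(\lambda)$ and $\lambda>0$. Hence $x=v+\tau e$ with $\|v\|_\infty\le\gamma$ and $\tau\ge0$. For both penalty functions, the ratios $\lambda_j/w_j$ therefore differ from each other by a factor of at most $3$. So

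$$
\lambda(S)/\lambda(S')\le3\,w(S)/w(S')\qquad\text{for all nonempty }S,S'. \tag{7}
$$

Let $\phi_{il}$ be the $t$-th function, and suppose that

$$
w(G_l^i)\le w(G_{l-1}^i)/9, \tag{8}
$$

$$
w(G_0^{i'})\le e^Tw/(24B^2)\qquad\text{for all }i'>i. \tag{9}
$$

By (7) and (8), $\phi_{il}(\lambda)\le i\eta-\gamma\lambda(G_l^i)\le\phi_{il'}(\lambda)$ for $l'>l$. By (7), (9) and $e^T\lambda\le1$, we have $\phi_{i'l'}(\lambda)\ge i'\eta-\eta\ge\phi_{il}(\lambda)$ for $i'>i$. Thus $d_{Br}(\lambda)=d_t(\lambda)$.

Since $d_{Br}\le d_t$ everywhere, it follows that $x\in\partial(-d_{Br})(\lambda)$. Hence $\lambda\in\partial q(x)$ and $q(x)=q_t(x)$. The answer for $q_t$ is therefore the true answer for $q$.

*Simulation.* Run the rule, starting with $t=0$. Whenever it submits $w$, increase $t$ by one and expose the sets defining the new function. Repeat this until (8) holds, and then answer with $q_t$. Abort if $t$ would exceed $8N$. Since $(B-1)r\ge8N$, the chain in $P_B$ is never exposed.

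By Markov's inequality, each increment achieves (8) with conditional probability at least $1/2$. There are at most $N$ such successes, so the expected final value of $t$ is at most $2N$. Hence the probability of aborting is at most $1/4$.

When $w$ is submitted, let $U$ be the union of the sets $G_0^{i'}$ not yet exposed. Given the past, $w(U)$ has expectation at most $e^Tw/M$. So (9) fails in a given step with probability at most $24B^2/M$. In the same way, the event $\hat\lambda(G_0^B)>e^T\hat\lambda/(24B^2)$ has probability at most $24B^2/M$. These $N+1$ events have total probability at most $1/4$.

With probability at least $1/2$, none of these events occurs and the simulation does not abort. It then agrees with the true run. In that case either $e^T\hat\lambda>1$ and $d(\hat\lambda)=-\infty$, or

$$
d(\hat\lambda)\le\phi_{B1}(\hat\lambda)\le B\eta+\gamma\hat\lambda(G_0^B)\le\frac\gamma{4B}.
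$$

The error is thus at least $3/(8kB)\ge(\log m)/(800kN)$. By averaging, some fixed choice of the chains gives this error with probability at least $1/2$ over the random choices of the rule. ∎

By Proposition 1, the order in Theorem 3 is exact. Two questions are not settled here: whether randomized rules for $\mathcal F$ can do better on Linear Programs, and how far the condition $m\ge(20N)^4$ in Theorem 1 can be weakened.
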